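# A smoothness threshold for identifiability and prediction in normal errors-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a structural errors-in-variables (EIV) model with a bounded nonparametric regression function, normal latent covariates, normal measurement errors of unknown covariance, and an independent centered error in the equation. For two covariates, Lipschitz continuity is the exact threshold for identifiability on the Hölder scale. Among Lipschitz regression functions, the model is identified without side information unless the function depends on a single linear index. In the identified case, and under known bounds on the parameters, the best predictor for a subject with a different, known error covariance can be estimated consistently. Identifiability fails in every Hölder class $C^\alpha$, $\alpha<1$, and in every dimension $m\ge2$: any two incomparable error covariance matrices can give exactly the same distribution of the data, with different regression functions that depend on all directions. Consequently, for such $C^\alpha$ functions, a prior restriction on the error covariance identifies the model if, and only if, the permitted matrices are totally ordered.

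## 1 Introduction

In an EIV model, a response $y$ depends on a latent vector $\xi\in\mathbb R^m$ through a function $f$, and only the surrogate $x=\xi+\delta$ is recorded. Such models are standard in epidemiology and econometrics. Given a new value $x_0$, the *individual predictor* is $\mathbf E[y_0\mid x_0]$ and the *mean predictor* is $\mathbf E[f(\xi_0)\mid x_0]$.

Kukush and Senko [10] showed that naive least squares estimates the individual predictor consistently in normal linear and polynomial models. They warned that this does not help when the new subject is measured with a different accuracy. One must then separate $f$ from the error covariance $\Sigma_\delta$. Nonparametric predictors for this situation exist when the error distributions are known [3]. We ask when the distribution of $(y,x)$ alone is enough.

For a linear $f$ and normal variables it is not enough, by Reiersøl's theorem [13]; see [2] for several regressors. Schennach and Hu [14] showed, under regularity conditions, that with one covariate and independent errors only a specific parametric family of models is unidentified. The multivariate theorem of Gassiat, Le Corff and Lehéricy [5] requires latent tails lighter than normal, so it excludes the setting of [10].

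We keep the normality assumptions of [10] and let $f$ be an arbitrary bounded function. Call $f$ *degenerate* if it is invariant under all translations along some line. Our main results are the following.

* Let $m=2$. Among bounded Lipschitz functions, with $\Sigma_\delta$ completely unknown, the model is identified if, and only if, $f$ is nondegenerate (Theorem 2).
* Let $m\ge2$ and $\alpha<1$. If $\Sigma_1-\Sigma_2$ is indefinite, there are different bounded nondegenerate functions $f_1,f_2\in C^\alpha$ such that $(f_1,\Sigma_1)$ and $(f_2,\Sigma_2)$ give the same distribution of $(y,x)$ (Theorem 4).

Thus, in $C^\alpha$ the data may not even reveal which of two covariates is mismeasured, while one bounded derivative determines the whole error covariance.

The first proof propagates meromorphic continuation by Hankel determinants, an idea that goes back to Hadamard [6] and E. E. Levi. The link between real curves and spectra in a cone is familiar from the work of Kurasov and Sarnak [11]. The second proof corrects errors by oscillations on ever finer scales, in the spirit of convex integration [4, 12].

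Section 2 reduces the problem to an identity between two Gaussian convolutions. Sections 3 and 4 treat Lipschitz and Hölder functions, and Section 5 concludes.

For symmetric matrices, $A\ge B$ means that $A-B$ is positive semidefinite. They are *comparable* if $A\ge B$ or $B\ge A$. We write $P_Vu(z)=\mathbf E\,u(z+\gamma)$, where $\gamma\sim\mathcal N(0,V)$. The *spectrum* of a bounded function is the support of its Fourier transform. Functions equal almost everywhere (a.e.) are regarded as equal.

## 2 Prediction in a nonparametric EIV model

### 2.1 Model and main assumptions

Consider the model
$$y=f(\xi)+e+\epsilon,\qquad x=\xi+\delta. \tag{1}$$
Here $y$ is scalar, $e$ is the error in the equation, and $\epsilon$, $\delta$ are measurement errors. The following is assumed throughout.

**(i)** The three terms $\xi$, $e$ and $(\epsilon,\delta^T)^T$ are independent, and $\mathbf E\,e=0$.

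**(ii)** $\xi\sim\mathcal N(\mu,\Sigma_\xi)$ with nonsingular $\Sigma_\xi$. The vector $(\epsilon,\delta^T)^T$ is centered normal, possibly singular.

**(iii)** The function $f:\mathbb R^m\to\mathbb R$ is Borel and bounded.

Put $\Sigma_{\epsilon\delta}=\mathbf E\,\epsilon\delta^T$ and $\theta=(f,\mu,\Sigma_\xi,\Sigma_\delta,\Sigma_{\epsilon\delta})$. Two models are *equivalent* if they give the same distribution of $(y,x)$. A model is *identified* in a class if every equivalent model of the class has the same $\theta$. Primes refer to a second model.

### 2.2 Regression of $y$ on $x$

The characteristic function of $(y,x)$ equals $\mathbf E\exp(it(e+\epsilon))\cdot\Psi_\theta(t,s)$, where
$$\Psi_\theta(t,s)=\exp(-t\Sigma_{\epsilon\delta}s)\,\mathbf E\exp\big(itf(\xi)+is^Tx\big)$$
is entire. Hence equivalent models satisfy
$$\Psi_\theta(t,s)\Psi_{\theta'}(t,0)=\Psi_{\theta'}(t,s)\Psi_\theta(t,0),\qquad \mathbf Ef(\xi)=\mathbf Ef'(\xi'). \tag{2}$$
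The first relation holds near the origin and therefore everywhere. Our uniqueness proofs use only (2).

Taking $t=0$ shows that $x$ has the same law in both models. After an affine change of coordinates, $x\sim\mathcal N(0,I)$. Put
$$K=\Sigma_\xi=I-\Sigma_\delta,\qquad V=K^{-1}-I,\qquad g(z)=f(Kz).$$
Notice that $\Sigma_\delta\ge\Sigma_\delta'$ if, and only if, $V\ge V'$. Given $x$, the vector $\xi$ has the law $\mathcal N(Kx,K-K^2)$. So for bounded Borel $h$,
$$\mathbf E[h(f(\xi))\mid x]=P_V(h\circ g)(x). \tag{3}$$

**Lemma 1.** *Assume (2). Then $\Sigma_{\epsilon\delta}=\Sigma'_{\epsilon\delta}$. For all $D,D'\ge0$ with $D-D'=V-V'$ and all bounded Borel $h$,*
$$P_D(h\circ g)=P_{D'}(h\circ g'). \tag{4}$$

*Proof.* Differentiating (2) at $t=0$ shows that the function $\mathbf E[f(\xi)\mid x]+\Sigma_{\epsilon\delta}x$ is the same in both models. Its first term is bounded, so $\Sigma_{\epsilon\delta}=\Sigma'_{\epsilon\delta}$.

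Next we compare complex zeros, as in [5]. By (2), $\Psi_{\theta'}(t,s)=c(t)\Psi_\theta(t,s)$, where $c(t)=\Psi_{\theta'}(t,0)/\Psi_\theta(t,0)$. For no complex $t$ does $\Psi_\theta(t,\cdot)$ vanish identically. Indeed, up to a zero-free factor it is the Fourier transform of $\exp(itf)$ times a normal density. Thus $c$ has no poles and, by symmetry, no zeros.

Being a quotient of functions of exponential type, $c$ has order at most one. Therefore $c(t)=\exp(\beta t)$, and equality of the means gives $\beta=0$. So $(f(\xi),x)$ has the same law in both models, and (3) gives (4) for $D=V$, $D'=V'$. The general case follows on multiplying the Fourier transforms by $\exp(s^T(V-D)s/2)$. ∎

### 2.3 Mean prediction and comparable covariances

**Theorem 1.** *Assume (2).*

*(a) The mean predictor $\mathbf E[f(\xi)\mid x]$ is the same in both models.*

*(b) If $f$ is nondegenerate and $\Sigma_\delta$, $\Sigma'_\delta$ are comparable, then $\theta=\theta'$.*

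*Proof.* Part (a) follows from (3) and (4).

For (b), suppose that $D=V-V'\ge0$. By (4), $P_Dg=g'$ and $P_D(g^2)=(g')^2$. Thus $g(z+\gamma)$, with $\gamma\sim\mathcal N(0,D)$, has zero variance for a.e. $z$. It follows that $g$ is invariant along the range of $D$ and that $g=g'$. The same conclusion holds with $D=V'-V$ if this matrix is positive semidefinite. Nondegeneracy forces $D=0$. ∎

In particular, for $m=1$ every nonconstant bounded $f$ is identified, however rough it is.

## 3 Prediction in a Lipschitz model with two covariates

In this section $m=2$. We use a condition that is weaker than Lipschitz continuity and also allows jumps.

**(iv)** The distributional gradient $Df$ is a measure, and $\int(1+|\xi|)^{-q}\,|Df|<\infty$ for some integer $q\ge1$.

### 3.1 Meromorphic continuation

**Lemma 2.** *Let $\rho\ge1$, and let $\Phi(\zeta,b)$ be holomorphic near $\{|\zeta-\zeta_0|\le\rho\}\times\{|b|\le2\rho\}$. Suppose that for a.e. $b\in[-2\rho,2\rho]$ the function $\Phi(\cdot,b)$ extends meromorphically to $\mathbb C$, with at most $S(b)R^q$ poles in $|\zeta-\zeta_0|\le R$ for all $R\ge1$. Here $S\ge1$ and $\bar S=\int_{-2\rho}^{2\rho}S<\infty$.*

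*Then for every complex $b$ with $|b|\le\rho$ and $|\operatorname{Im}b|\ge1$, the function $\Phi(\cdot,b)$ extends meromorphically to $\mathbb C$, with at most $9\bar SR^{3q}$ poles in the same discs.*

*Proof.* Let $c_k(b)$ be the Taylor coefficients at $\zeta_0$. Let $R_j(b)\in[1,\infty]$ be the radius of the largest disc about $\zeta_0$ to which $\Phi(\cdot,b)$ extends meromorphically with at most $j$ poles. Hadamard's theorem [6] states that
$$\limsup_{k\to\infty}\frac1k\log\big|\det(c_{k+i+j}(b))_{0\le i,j<n}\big|=-\sum_{j<n}\log R_j(b).$$
The functions under the upper limit are subharmonic and uniformly bounded above on $|b|\le2\rho$.

Take the upper or lower half of this disc, whichever contains $b$, and let $\omega$ be its harmonic measure at $b$. The semicircle has measure
$$\frac2\pi\Big|\arg\frac{2\rho+b}{2\rho-b}\Big|\le\frac23,$$
so the diameter has measure $\omega_0\ge1/3$. On the diameter, the density of $\omega$ is bounded by the Poisson kernel of the half-plane, and hence by 1.

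On the semicircle we use $R_j\ge1$. A.e. on the diameter we have $j+1\le SR_j^q$, and thus $\sum_{j<n}\log R_j\ge(n/q)\log(n/(3S))$. The sub-mean inequality, Fatou's lemma and Jensen's inequality give
$$n\log R_{n-1}(b)\ge\sum_{j<n}\log R_j(b)\ge\frac{n\omega_0}{q}\log\frac{n\omega_0}{3\bar S}.$$
So $n\le9\bar SR_{n-1}(b)^{3q}$ for all $n$. This proves both assertions. ∎

### 3.2 Spectrum of a level set

Let $P^{(i)}$ denote convolution with the standard normal density in the $i$th variable.

**Lemma 3.** *Let $u:\mathbb R^2\to\{0,1\}$ satisfy (iv), and let $P^{(1)}u=P^{(2)}u'$ with $|u'|\le1$. Then the spectrum of $u$ does not meet the set $\{0<|s_1|<|s_2|\}$.*

*Proof.* Write points of $\mathbb R^2$ as $(a,b)$.

*Step 1: continuation in $b$.* Let $\chi\in L^1(\mathbb R)$ have spectrum in $[-\sigma,\sigma]$, and put $I_\chi(b)=\int u(a,b)\chi(a)\,da$. By Bernstein's inequality, the function $\tilde\chi=\sum_n(-1/2)^n\chi^{(2n)}/n!$ satisfies $\|\tilde\chi\|_1\le e^{\sigma^2/2}\|\chi\|_1$. Its convolution with the normal density is $\chi$. Hence
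$$I_\chi(b)=\int(P^{(2)}u')(a,b)\,\tilde\chi(a)\,da\quad\text{a.e.}$$
The right-hand side is entire. With $v=\operatorname{Im}b$, it is bounded by $\|\chi\|_1e^{(\sigma^2+v^2)/2}$, and on the real axis it is bounded by $\|\chi\|_1$. The three lines theorem between $v=0$ and $v=\pm\sigma$ yields
$$|I_\chi(b)|\le\|\chi\|_1\exp\big(|v|\max(\sigma,|v|)\big). \tag{5}$$

Fix $\rho\ge2$. Put $\zeta_0=4i\rho$ and $k_\zeta(a)=(a-\zeta)^{-1}-(a-\zeta_0)^{-1}$. By the Cauchy–Schwarz inequality,
$$\|k_\zeta\|_1\le\pi|\zeta-\zeta_0|\,(4\rho\,|\operatorname{Im}\zeta|)^{-1/2}. \tag{6}$$

For $\operatorname{Im}\zeta>0$ we have $(a-\zeta)^{-1}=i\int_0^\infty e^{is(\zeta-a)}ds$. Insert a smooth partition of unity $\sum_n\psi(s-n)=1$ with $\operatorname{supp}\psi\subset[-1,1]$. This gives $k_\zeta=\sum_{n\ge0}\chi_n$, where $\chi_n$ is holomorphic in $\zeta$ and has spectrum in $[-n-1,n+1]$. Moreover,
$$\|\chi_0\|_1\le C\|k_\zeta\|_1,\qquad \|\chi_n\|_1\le Ce^{-(n-1)\min(\operatorname{Im}\zeta,\,4\rho)},\quad n\ge1.$$

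By (5), the series $U(\zeta,b)=\sum_nI_{\chi_n}(b)$ is holomorphic for $|\operatorname{Im}b|<\min(\operatorname{Im}\zeta,4\rho)$, and
$$|U(\zeta,b)|\le C_\rho(1+|\zeta|)\quad\text{if }\operatorname{Im}\zeta\ge|\operatorname{Im}b|+1,\ \ |\operatorname{Im}b|\le2\rho. \tag{7}$$
For a.e. real $b$ it equals $\int u(a,b)k_\zeta(a)\,da$.

Put $N=3q+1$ and $W=\partial_\zeta^NU$. The function $W$ does not depend on $\rho$, so it is holomorphic on the whole tube $\operatorname{Im}\zeta>|\operatorname{Im}b|$. We shall show that it grows at most polynomially.

*Step 2: zeros and poles of $F=\exp U$.* We use the slicing theorem for functions of bounded variation [1, Section 3.11]. For a.e. real $b$, the section $u(\cdot,b)$ is a step function with a locally finite set of jumps $a_j(b)$. Integrating their counting measures over $b$ gives $|D_1u|$. Hence the function
$$S(b)=1+2^q\sum_j(1+|a_j(b)|)^{-q}$$
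satisfies $\bar S\le C\rho^q$, with $C$ independent of $\rho$.

Since $\exp\int_l^r(a-\zeta)^{-1}da=(r-\zeta)/(l-\zeta)$, for such $b$ the function $F(\cdot,b)$ is meromorphic in $\mathbb C$. Its zeros and poles are simple and lie at the jumps. At most $S(b)R^q$ of them belong to the disc $|\zeta-\zeta_0|\le R$.

Choose a number $A$ greater than the maximum of $|F|$ on the bidisc of Lemma 2. For real $b$, the right-hand side of (6) bounds $\log|F(\zeta,b)|$ in both half-planes. So the Nevanlinna characteristic of $F(\cdot,b)$ about $\zeta_0$ is at most $C_\rho S(b)R^q$. By the first main theorem [7], a bound of the same form holds for the number of $A$-points.

Now let $|b|\le\rho$ and $|\operatorname{Im}b|\ge1$. Apply Lemma 2 to $F$, $1/F$ and $1/(F-A)$. We find that $F(\cdot,b)$ is meromorphic in $\mathbb C$ and that
$$\#\{\text{zeros and poles in }|\zeta-\zeta_0|\le R\}\le C\rho^qR^{3q}, \tag{8}$$
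with $C$ independent of $\rho$. The number of $A$-points also grows polynomially in $R$. By Nevanlinna's second main theorem [7], a meromorphic function with polynomial counting functions for three values has finite order.

*Step 3: growth of $W$.* For the same $b$, Hadamard's factorization of $F(\cdot,b)$ gives
$$W(\zeta,b)=(N-1)!\Big(\sum_{\text{poles }a}(a-\zeta)^{-N}-\sum_{\text{zeros }a}(a-\zeta)^{-N}\Big)+\Pi(\zeta), \tag{9}$$
where $\Pi$ is a polynomial. All zeros and poles satisfy $\operatorname{Im}a\le|\operatorname{Im}b|$, because $F=\exp U$ above that line. As $\zeta\to i\infty$, both sums tend to zero. So does $W$, by (7) and Cauchy's estimate. Hence $\Pi=0$.

Let $\operatorname{Im}\zeta\ge|\operatorname{Im}b|+2$. If $|\operatorname{Im}b|\ge1$, take $\rho=2+|\zeta|+|b|$. By (8), the sums in (9) contain $O(\rho^{4q})$ terms with $|a-\zeta_0|\le10\rho$, each of modulus at most 1. The remaining terms add up to $O(\rho^q)$. If $|\operatorname{Im}b|\le1$, use (7) with $\rho=2$ and Cauchy's estimate. In both cases
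$$|W(\zeta,b)|\le C(2+|\zeta|+|b|)^{4q}.$$

*Step 4.* The function $w(a,b)=W(a+2i,b)$ is thus holomorphic and of polynomial growth in the tube $\operatorname{Im}a\ge|\operatorname{Im}b|$. By the Paley–Wiener theorem for tubes [8, Section 7.4], its spectrum lies in the dual cone $\{s_1\ge|s_2|\}$.

On the half-plane $s_1>0$, the Fourier transform of $w$ is a nonzero constant times $s_1^Ne^{-2s_1}\hat u$. Therefore $\hat u$ vanishes for $0<s_1<|s_2|$. Since $u$ is real, the lemma follows. ∎

### 3.3 Identifiability

**Theorem 2.** *Let $m=2$. A model is identified in the class of all models satisfying (i) to (iv) if, and only if, $f$ is nondegenerate. The same holds in the subclass of Lipschitz functions. For nondegenerate $f$, relation (2) already implies $\theta=\theta'$.*

*Proof.* Let $f$ be nondegenerate and assume (2). By Theorem 1(b), it is enough to exclude an indefinite $V-V'$. In that case a linear change of $z$ turns $V-V'$ into $\operatorname{diag}(1,-1)$. Put $u_c=\mathbf 1_{\{g>c\}}$ and $u_c'=\mathbf 1_{\{g'>c\}}$. By Lemma 1,
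$$P^{(1)}u_c=P^{(2)}u_c'.$$
In particular, $u_c$ and $u_c'$ have the same spectrum. By the coarea formula [1, Theorem 3.40], both satisfy (iv) for a.e. $c$.

Apply Lemma 3 to $u_c$, and then to $u_c'$ with the variables interchanged. The common spectrum lies in the union of the coordinate axes and the lines $s_1=\pm s_2$. A hyperbolic rotation preserves $\operatorname{diag}(1,-1)$ and these two lines, but moves the axes. Repeating the argument after such a rotation shows that the spectrum lies in the two lines. Integrating over $c$, we get the same for $g$ and $g^2$.

Put $X=z_1+z_2$ and $Y=z_1-z_2$. Let $\Delta_X$, $\Delta_Y$ be difference operators in these variables, with arbitrary steps. Tempered distributions have finite order, so $(\Delta_X\Delta_Y)^ng=0$ for large $n$. A bounded polynomial sequence is constant, and therefore $\Delta_X\Delta_Y g=0$. Thus $g=A(X)+B(Y)$.

The same reasoning for $g^2$ gives $\Delta_XA\cdot\Delta_YB=0$. So $A$ or $B$ is constant, and $f$ is degenerate. This is a contradiction.

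Conversely, let $g$ be invariant along a vector $v\ne0$. Keep $g$, the law of $(e,\epsilon)$ and $\Sigma_{\epsilon\delta}$, and replace $V$ with $V+vv^T$. By (3), this gives an equivalent model with a larger $\Sigma_\delta$. ∎

**Remark.** Nondegeneracy is not sufficient for $m=3$. Let $\psi\not\equiv0$ be smooth with compact support in $(0,\infty)$. The function
$$g=g'=\psi(z_3)\sin(z_1+z_2)+\psi(-z_3)\sin(z_1-z_2)$$
is nondegenerate and satisfies (4) with $V-V'=\operatorname{diag}(1,-1,0)$.

### 3.4 Prediction under a changed measurement error

We return to the original coordinates. Let a new subject come from the same population, with $x_0=\xi_0+\delta_0$. Suppose that $\delta_0\sim\mathcal N(0,\Sigma_0)$ is independent of all other variables and that $\Sigma_0$ is known. The best predictor is $\hat y_0(\theta)=\mathbf E_\theta[f(\xi_0)\mid x_0]$. For $\Sigma_0=0$ it equals $f(x_0)$.

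Fix $C_0>0$. Let $\Theta$ be the set of all $\theta$ with $\Sigma_\xi\ge I/C_0$ and $\Sigma_\delta\ge0$ for which $\sup|f|$, the Lipschitz constant of $f$ and the norms of the other components are at most $C_0$. With locally uniform convergence of $f$, this set is compact.

Let $\varphi_n$ be the empirical characteristic function of $n$ independent copies of $(y,x)$. Let $\hat\theta_n$ be a measurable minimizer over $\Theta$ of
$$Q_n(\theta')=\int_{[-1,1]^3}\big|\varphi_n(t,s)\Psi_{\theta'}(t,0)-\varphi_n(t,0)\Psi_{\theta'}(t,s)\big|^2\,dt\,ds+\big(\bar y-\mathbf Ef'(\xi')\big)^2.$$
This penalty function is adapted from [5].

**Theorem 3.** *Let $m=2$ and $\theta\in\Theta$, and let $f$ be nondegenerate. Then $\hat\theta_n\to\theta$ and $\hat y_0(\hat\theta_n)\to\hat y_0(\theta)$ a.s. as $n\to\infty$.*

*Proof.* By the strong law of large numbers and dominated convergence, $Q_n$ converges a.s., uniformly on $\Theta$, to a continuous function $Q$ with $Q(\theta)=0$. If $Q(\theta')=0$, then (2) holds, and Theorem 2 gives $\theta'=\theta$. Compactness now implies $\hat\theta_n\to\theta$. Finally, $\hat y_0$ is continuous on $\Theta$. ∎

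## 4 Prediction in Hölder models

Now $m\ge2$ and $0<\alpha<1$. Put $\mathbb T=\mathbb R/\mathbb Z$ and $\mathsf e(t)=\exp(2\pi it)$. We construct periodic regression functions whose level sets consist of infinitely many sheets. Bending these sheets will satisfy the infinitely many conditions in (4).

### 4.1 A staircase and its sheets

Choose an odd integer $M\ge3$ with $\log M/\log(5M)\ge\alpha$. Start with $Z_0(s)=s$ on $[0,1]$, regarded as one *active* piece. To obtain $Z_{\nu+1}$ from $Z_\nu$, replace each active piece with five linear passes of equal width over the same range: up, down, up, down, up. Cut the first and the fifth pass into $M$ equal pieces each; these become active. The other passes are never changed again. The third pass is called a *sheet of depth $\nu$*.

The function $Z_\nu$ has Lipschitz constant $5^\nu$, and the limit $Z$ satisfies $|Z-Z_\nu|\le M^{-\nu}$. Hence $Z\in C^\alpha$. Every $Z_\nu$ preserves Lebesgue measure, and so does $Z$. Each $M$-adic interval of length $M^{-\nu}$ is the range of exactly $2^\nu$ sheets of depth $\nu$.

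Fix $\beta\in(0,1/4]$. Split $[0,1]$ into consecutive intervals of lengths $1-3\beta$, $\beta$, $\beta/2$, $\beta$, $\beta/2$. On them let $G_0$ be, respectively:

1. linear from $0$ to $1$;
2. a horizontally rescaled copy of $1+Z$;
3. linear from $2$ to $5/2$;
4. a horizontally rescaled copy of $5/2+Z$;
5. linear from $7/2$ to $4$.

Modulo 1, this is a measure preserving $C^\alpha$ map $G_0:\mathbb T\to\mathbb T$. Its only sheet of depth 0 is, by definition, the first linear piece. Its sheets of depth $\nu\ge1$ are those of the two copies of $Z$.

We parametrize a sheet $\sigma$ by its level $t$, so that $G_0(s_\sigma(t))=t$. The function $s_\sigma$ is affine. Its slope is $1-3\beta$ at depth 0 and $\beta5^{-\nu-1}$ at depth $\nu\ge1$.

*Cutoffs.* At depth $\nu\ge1$ put $\chi_\sigma(t)=\sin^2(\pi M^\nu t)$ in the first copy and $\chi_\sigma(t)=\cos^2(\pi M^\nu t)$ in the second. Since $M$ is odd, $\chi_\sigma$ vanishes at both ends of $\sigma$. At depth 0 put $\chi_\sigma=1$.

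*Weights.* In either copy, the sheets of depth $\nu\ge1$ meet a given level in a translate of
$$N_\nu=\Big\{\tfrac45\beta\sum_{i=1}^\nu d_i(5M)^{1-i}:\ d_i\in\{0,1\}\Big\}.$$
We claim that for some $\vartheta\in(0,1/4]$ and all $\nu$ there are real weights on $N_\nu$ with
$$|w_s|\le C2^{-3\nu/4},\qquad \sum_{s\in N_\nu}w_s\,\mathsf e(ls)=\mathbf 1_{\{l=0\}}\quad\text{for }|l|\le n_\nu:=\lfloor\vartheta\nu\rfloor. \tag{10}$$

Put $n=n_\nu$, and take the least $d$ with $2^d\ge2n+1$. Then $2^d\le4n+1$ and $d\le\nu$. Let $\ell_s$ be the Lagrange polynomials for the nodes $\mathsf e(s)$, $s\in N_d$. A given node first differs from $2^{d-i}$ others in the $i$th digit, and its distance to these is at least $\beta(5M)^{1-i}$. Therefore $|\ell_s|\le B^{2^d}$ on the unit circle, where $B=10M/\beta$.

Interpolating the monomials of degree at most $2n$ shows that the numbers
$$\operatorname{Re}\Big(\mathsf e(ns)\int_0^1\ell_s(\mathsf e(t))\,\mathsf e(-nt)\,dt\Big)$$
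satisfy the equalities in (10) on $N_d$. Divide each of them equally among the $2^{\nu-d}$ points of $N_\nu$ with the same first $d$ digits. The equalities persist, and $|w_s|\le2^{-\nu}(2B)^{4n+1}$. So (10) holds with $(2B)^{4\vartheta}=2^{1/4}$.

Give each sheet the corresponding weight $w_\sigma$, with $w_\sigma=1$ at depth 0. Summing over the sheets of depth $\nu$ that meet the level $t$, define
$$S_{\nu,n}(l,t)=\sum_\sigma\big(w_\sigma\chi_\sigma(t)\big)^n\,\mathsf e(-ls_\sigma(t)).$$
The two cutoffs add up to 1. Hence (10) gives
$$S_{\nu,1}(l,t)=\mathbf 1_{\{l=0\}},\qquad |l|\le n_\nu. \tag{11}$$

### 4.2 Prescribing Fourier coefficients outside a cone

A *kernel* is a positive trigonometric polynomial $p(z,t)=\sum_kp_k(t)\mathsf e(k^Tz)$ on $\mathbb T^m\times\mathbb T$ with $\int p(z,t)\,dt=1$.

Given $\gamma,\eta>0$, call a family $\tau=(\tau_k)_{k\in\mathbb Z^m}$ in $L^\infty(\mathbb T)$ *admissible* if
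$$\tau_0=0,\qquad\int\tau_k\,dt=0,\qquad\tau_{-k}=\bar\tau_k,\qquad|\tau_k|\le\eta\exp(-\gamma|k|^2).$$
In the product of weak-* topologies, the admissible families form a compact, convex and metrizable set.

**Lemma 4.** *Let $p$ be a kernel, let $\gamma>0$, and let $\mathcal C=-\mathcal C$ be a nonempty open cone in $\mathbb R^m\setminus\{0\}$. For all small enough $\eta$ and every $R>0$, there is a continuous map $\tau\mapsto G_\tau$ from the admissible families to $C(\mathbb T^m,\mathbb T)$ such that $G_\tau\in C^\alpha$ and*
$$\int h(G_\tau(z))\,\mathsf e(-k^Tz)\,dz=\int h(t)\,(p_k+\tau_k)(t)\,dt \tag{12}$$
*for all continuous $h$ and all $k\in\mathbb Z^m$ outside $\mathcal C\cap\{|k|\ge R\}$.*

*Proof. Step 1: notation.* After a unimodular change of coordinates, the first frequency axis lies in $\mathcal C$. Write $z=(a,b)\in\mathbb T\times\mathbb T^{m-1}$ and $k=(k_a,k_b)$. Choose $c\in(0,1]$ so that $\mathcal C$ contains all $k\ne0$ with $|k_b|\le c|k_a|$. It suffices to obtain (12) outside
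$$\Gamma=\{k:\ |k_b|\le c|k_a|,\ |k_a|\ge\lambda/2\}$$
for all large integers $\lambda$.

We measure degrees in $z$ by $\|k\|=\max(c|k_a|,|k_b|)$. Let $L\ge1$ bound the degree of $p$. Take $\beta=\frac14\min p$ in Section 4.1, and put $\nu^*=\max(\nu,1)$. For $r(z,t)=\sum_k\hat r(k,t)\mathsf e(k^Tz)$ define
$$\|r\|_\nu=\sum_k\Big(\sup_t|\hat r(k,t)|+M^{-\nu}\operatorname{Lip}\hat r(k,\cdot)\Big).$$
These norms are submultiplicative and decrease with $\nu$.

Put $r_0(z,t)=\int_0^t(p(z,v)-1)\,dv$. For $\nu\ge1$ we shall choose real functions $r_\nu$ on $\mathbb T^m\times\mathbb T$ with
$$\deg r_\nu\le L\nu,\qquad\|r_\nu\|_\nu\le\kappa^\nu. \tag{13}$$
First $\kappa$ will be chosen small, then $\eta$ small, and finally $\lambda$ large. Constants $C$ do not depend on $\nu$, $n$, $\kappa$, $\eta$, $\lambda$ or $\tau$.

*Step 2: bending the sheets.* A sheet $\sigma$ of depth $\nu$ gives $\lambda$ sheets $a=(j+s_\sigma(t))/\lambda$, $0\le j<\lambda$, of the function $G_0(\lambda a)$. At these points put
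$$\phi(a,b)=\lambda^{-1}w_\sigma\chi_\sigma(t)\,r_\nu(a,b,t),$$
and put $\phi=0$ elsewhere. The function $\phi$ vanishes at the ends of every sheet.

At depth $\nu\ge1$, (13) gives $|\nabla\phi|\le C\nu(5M\kappa)^\nu$. Fix $\kappa<1/(2M)$ so small that this bound is at most $1/2$ for all $\nu\ge1$. At depth 0 the gradient is bounded, and for large $\lambda$
$$1+\partial_a\phi=\frac{p-3\beta}{1-3\beta}+O(\lambda^{-1})\ge\frac\beta2 .$$
Hence $(a,b)\mapsto(a+\phi,b)$ is a bi-Lipschitz homeomorphism of $\mathbb T^m$. The formula
$$G_\tau(a+\phi(a,b),b)=G_0(\lambda a)$$
defines a $C^\alpha$ map.

*Step 3: effect of the bending.* For $\phi=0$ and $k\notin\Gamma$, the left-hand side of (12) equals $\mathbf 1_{\{k=0\}}\int h$. Using $t$ as a coordinate, we see that bending one sheet $a=A(t)$ adds
$$\int h(t)\,\partial_t\Big[\int\mathsf e(-k_b^Tb)\int_{A(t)}^{A(t)+\phi}\mathsf e(-k_aa)\,da\,db\Big]dt.$$
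Expand the innermost integral in powers of $\phi$, and sum over $j$ and $\sigma$. The sheets of depth $\nu$ then add $\int h\,\partial_t\sum_{n\ge1}D_{\nu,n}(k,t)\,dt$, where
$$D_{\nu,n}(k,t)=\frac{(-2\pi ik_a/\lambda)^{n-1}}{n!}\sum_{l\in\mathbb Z}\widehat{r_\nu^{\,n}}\big((k_a-l\lambda,k_b),t\big)\,S_{\nu,n}(l,t). \tag{14}$$
A nonzero term of this sum requires
$$\|(k_a-l\lambda,k_b)\|\le nL\nu^*. \tag{15}$$
From now on $k\notin\Gamma$ and $\lambda\ge2L/(c\vartheta)$.

Let $n=1$. If $|l|>n_\nu$, then $|l|\ge\max(1,\vartheta\nu^*)$. So (15) gives $|k_a|\ge|l|\lambda/2\ge\max(\lambda/2,L\nu^*/c)$ and $|k_b|\le L\nu^*$. This would put $k$ in $\Gamma$. Therefore, by (11),
$$D_{\nu,1}(k,t)=\hat r_\nu(k,t). \tag{16}$$

Let $n\ge2$. Then (15) implies $\|k\|\le nL\nu^*$. This is clear if $|k_b|>c|k_a|$. Otherwise $|k_a|<\lambda/2$, and so $|k_a|\le|k_a-l\lambda|$. It also follows that $|l|\le n\nu^*$. Thus the real function
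$$E_{\nu,n}(z,t)=\sum_{k\notin\Gamma}D_{\nu,n}(k,t)\,\mathsf e(k^Tz)$$
has degree at most $nL\nu^*$. It is periodic in $t$; for $\nu=0$ this is because $r_0$ vanishes at $t=0$ and $t=1$.

By (10), for these $l$ we have $\|S_{\nu,n}(l,\cdot)\|_\nu\le Cn\nu^*2^\nu(C2^{-3\nu/4})^n$, with the norm taken on $[0,1]$. Hence
$$\|E_{\nu,n}\|_\nu\le\frac{(Cn\nu^*/\lambda)^{n-1}}{n!}\,C(n\nu^*)^2\,2^\nu\big(C2^{-3\nu/4}\|r_\nu\|_\nu\big)^n\le\big(C\lambda^{-1/2}\|r_\nu\|_\nu\big)^n. \tag{17}$$
The last step uses $n\ge2$, the inequality $n^n\le3^nn!$ and the boundedness of $(\nu^*)^{3/2}2^{-\nu/4}$.

*Step 4: recursion.* For $\nu\ge1$ put
$$T_\nu(z,t)=\sum_{L(\nu-1)<\|k\|\le L\nu}\mathsf e(k^Tz)\int_0^t\tau_k(v)\,dv.$$
By the Gaussian decay of $\tau_k$, for small $\eta$ we have $\|T_\nu\|_\nu\le\kappa^\nu/3$ for all $\nu$. This choice of $\eta$ does not depend on $\lambda$.

We cancel the error $E_{\nu,n}$ at depth $n\nu^*$. With $E_{0,1}=0$, set
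$$r_\nu=T_\nu-E_{0,\nu}-\sum_{n\ge2,\ n\mid\nu}E_{\nu/n,\,n},\qquad\nu\ge1.$$
The degree bound in (13) holds. By (17) and induction, for large $\lambda$,
$$\|r_\nu\|_\nu\le\frac{\kappa^\nu}{3}+(C\lambda^{-1/2})^\nu+\kappa^\nu\sum_{n\ge2}(C\lambda^{-1/2})^n\le\kappa^\nu .$$

Since $M\kappa<1/2$, for $k\notin\Gamma$ the series $\sum_{\nu,n}D_{\nu,n}(k,\cdot)$ converges absolutely in the Lipschitz norm. By (16) and the recursion, its sum is $\hat r_0(k,\cdot)+\sum_\nu\hat T_\nu(k,\cdot)$. The derivative of this function is $p_k-\mathbf 1_{\{k=0\}}+\tau_k$, which proves (12).

Finally, weak-* convergence of admissible families implies uniform convergence of every $T_\nu$, and hence of every $r_\nu$. By (13), the functions $\phi$ then converge uniformly. The homeomorphisms of Step 2 are uniformly bi-Lipschitz, so the maps $G_\tau$ converge uniformly as well. ∎

### 4.3 Equivalent models

**Theorem 4.** *Let $m\ge2$ and $0<\alpha<1$. Take a model satisfying (i) to (iii) in which $\epsilon=0$, the error $e$ has a density, and $\Sigma_\delta=\Sigma_*$. Let $\Sigma_1$, $\Sigma_2$ be incomparable matrices with $0\le\Sigma_j\le\Sigma_*$.*

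*Then there are bounded, periodic, nondegenerate functions $f_1,f_2\in C^\alpha$, with $f_1-f_2$ nonconstant, such that the two models with regression functions $f_j$, error covariances $\Sigma_j$, $\epsilon=0$ and the original laws of $x$ and $e$ are equivalent. Their common distribution of $(y,x)$ can be made arbitrarily close in total variation to the original one.*

*Proof.* Normalize as in Section 2.2. Then $V_*\ge V_j\ge0$, and $V_1-V_2$ is indefinite.

*Step 1: approximation by a kernel.* Let $g_*$ correspond to the original regression function. Write $g_*=H\circ G_*$, where $H(t)=A\cos2\pi t$, $A>\sup|g_*|$, and $G_*:\mathbb R^m\to\mathbb T$ is Borel. By (3), the original pair $(y,x)$ is distributed as $(H(G_*(z))+e,x)$, where $z-x\sim\mathcal N(0,V_*)$ is independent of $x$ and $e$.

Extend $G_*$ periodically from a large cube, and rescale $z$ and the matrices $V$ so that the period is 1. Convolve the measure on the graph of $G_*$ with Fejér kernels in $z$ and $t$, and mix in a small uniform component. This gives a kernel $p^*$.

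As the order of the Fejér kernels grows and the uniform weight tends to zero, a variable $t$ drawn from $p^*(z,\cdot)$ converges to the periodized $G_*(z)$ in probability. Since $e$ has a density, we can thus make the law of $(H(t)+e,x)$ arbitrarily close to the original law in total variation.

By adding small multiples of $\cos2\pi z_i\cos2\pi t$, we can also ensure that
$$\int Hp_k^*\,dt\ne0\quad\text{for the }m\text{ coordinate vectors }k. \tag{18}$$
Put $p^j=P_{V_*-V_j}p^*$ and $q_j(k)=2\pi^2k^TV_jk$. The functions $p^j$ are kernels, and
$$e^{-q_1(k)}p_k^1=e^{-q_2(k)}p_k^2. \tag{19}$$

*Step 2: a fixed point.* For small $\gamma>0$, the cones
$$\mathcal C_1=\{q_1-q_2>2\gamma|k|^2\},\qquad\mathcal C_2=\{q_2-q_1>2\gamma|k|^2\}$$
are nonempty and disjoint. Apply Lemma 4 to $(p^j,\mathcal C_j)$, $j=1,2$, with a common $\eta$. Take $R$ greater than the length of every frequency of $p^*$ and so large that $e^{-\gamma R^2}\max p^*\le\eta$. Put $\Gamma_j=\mathcal C_j\cap\{|k|\ge R\}$.

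Given admissible $\tau^1$, $\tau^2$, let $G^1$, $G^2$ be the resulting maps. By (12) with $k=0$, the law of $G^j$ has density $p_0^j\le\max p^*$. Hence for every $k$,
$$\int h(G^j(z))\,\mathsf e(-k^Tz)\,dz=\int h\,\varrho_k^j\,dt\quad\text{with }|\varrho_k^j|\le\max p^*.$$
Define
$$\tilde\tau_k^1=\mathbf 1_{\Gamma_2}(k)\,e^{q_1(k)-q_2(k)}\varrho_k^2,\qquad\tilde\tau_k^2=\mathbf 1_{\Gamma_1}(k)\,e^{q_2(k)-q_1(k)}\varrho_k^1.$$
These families are admissible, and they depend continuously on $(\tau^1,\tau^2)$. The Schauder–Tychonoff theorem gives a fixed point. At this point
$$e^{-q_1(k)}\varrho_k^1=e^{-q_2(k)}\varrho_k^2\quad\text{for all }k. \tag{20}$$
Indeed, outside $\Gamma_1\cup\Gamma_2$ this is (19). On $\Gamma_2$ we have $\varrho_k^1=\tau_k^1=\tilde\tau_k^1$ by (12), and the case of $\Gamma_1$ is symmetric.

Put $g_j=H\circ G^j$, undo the rescaling, and let $f_j(\xi)=g_j(K_j^{-1}\xi)$. Relation (20) says that $P_{V_1}(h\circ G^1)=P_{V_2}(h\circ G^2)$ for all continuous $h$. By (3), the two models are equivalent.

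The conditional density of the circle variable given $x$ differs from that of Step 1 by at most $\max p^*\sum_{|k|\ge R}e^{-2\gamma|k|^2}$. For large $R$ this proves the assertion about total variation.

*Step 3: the remaining properties.* By (18), each $g_j$ has nonzero Fourier coefficients at $m$ linearly independent frequencies. So $f_j$ is nondegenerate.

As $R\to\infty$, the function $g_j$ converges weak-* to the trigonometric polynomial $\int Hp^j\,dt$. By (19), these two polynomials have the same finite set $\Lambda$ of nonzero frequencies, and $\Lambda$ spans $\mathbb R^m$.

Suppose that $f_1-f_2$ is constant for arbitrarily large $R$. Then $K_1^{-1}\Lambda=K_2^{-1}\Lambda$. So $K_2K_1^{-1}$ permutes $\Lambda$ and has finite order. This matrix is similar to a positive definite one, and hence equals $I$. That contradicts $\Sigma_1\ne\Sigma_2$. ∎

The two models of Theorem 4 fit all data equally well. For a new subject measured without error, however, they give the different best predictors $f_1$ and $f_2$. One may take, for instance, $\Sigma_1=\operatorname{diag}(\sigma^2,0)$ and $\Sigma_2=\operatorname{diag}(0,\sigma^2)$.

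We can now say exactly which prior restrictions on $\Sigma_\delta$ suffice in Hölder classes.

**Theorem 5.** *Let $m\ge1$ and $0<\alpha<1$, and let $\mathcal S$ be a set of positive semidefinite $m\times m$ matrices. Consider the models satisfying (i) to (iii) with nondegenerate $f\in C^\alpha$ and $\Sigma_\delta\in\mathcal S$. All of them are identified in this class if, and only if, every two matrices in $\mathcal S$ are comparable. The same holds with Borel functions in place of $C^\alpha$.*

*Proof.* Sufficiency is Theorem 1(b). If $\Sigma_1,\Sigma_2\in\mathcal S$ are incomparable, then $m\ge2$, and Theorem 4 applies with $\Sigma_*=\Sigma_1+\Sigma_2$ and a normal $e$. ∎

## 5 Conclusion

We studied normal structural EIV models with a bounded regression function. If the new subject is measured like the sample, the data determine both the individual and the mean predictor, even when $\epsilon$ and $\delta$ have an unknown correlation.

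If the measurement error changes, the answer depends on dimension and smoothness. With one covariate, every nonconstant function is identified. With two covariates, every nondegenerate Lipschitz function is identified among Lipschitz functions, and this fails in $C^\alpha$ for each $\alpha<1$. The situation resembles other problems in which rigidity gives way to flexibility at a critical Hölder exponent, such as Onsager's conjecture [9]. Below the threshold, knowing $\Sigma_\delta$ up to a scalar factor is enough, while knowing only that it is diagonal is not.

We have not obtained rates of convergence in Theorem 3, nor a description of the unidentified Lipschitz functions of three or more covariates. Unbounded regression functions and nonnormal latent variables are also outside the scope of the results.

## References

[1] Ambrosio, L., Fusco, N., Pallara, D.: *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press (2000)

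[2] Ben-Moshe, D.: Identification of linear regressions with errors in all variables. *Econometric Theory* **37** (2021); arXiv:1404.1473

[3] Carroll, R.J., Delaigle, A., Hall, P.: Nonparametric prediction in measurement error models. *J. Amer. Statist. Assoc.* **104**, 993–1003 (2009)

[4] De Lellis, C., Székelyhidi, L.: Dissipative continuous Euler flows. *Invent. Math.* **193**, 377–407 (2013)

[5] Gassiat, É., Le Corff, S., Lehéricy, L.: Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303–323 (2022); arXiv:2006.14226

[6] Hadamard, J.: Essai sur l'étude des fonctions données par leur développement de Taylor. *J. Math. Pures Appl.* (4) **8**, 101–186 (1892)

[7] Hayman, W.K.: *Meromorphic Functions.* Clarendon Press (1964)

[8] Hörmander, L.: *The Analysis of Linear Partial Differential Operators I*, 2nd edn. Springer (1990)

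[9] Isett, P.: A proof of Onsager's conjecture. *Ann. of Math.* **188**, 871–963 (2018)

[10] Kukush, A., Senko, I.: Prediction in polynomial errors-in-variables models. *Mod. Stoch. Theory Appl.* **7**(2), 203–219 (2020)

[11] Kurasov, P., Sarnak, P.: Stable polynomials and crystalline measures. *J. Math. Phys.* **61**, 083501 (2020)

[12] Nash, J.: $C^1$ isometric imbeddings. *Ann. of Math.* **60**, 383–396 (1954)

[13] Reiersøl, O.: Identifiability of a linear relation between variables which are subject to error. *Econometrica* **18**, 375–389 (1950)

[14] Schennach, S.M., Hu, Y.: Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* **108**, 177–186 (2013)
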